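# A SHORT CONVERGENCE PROOF FOR THE IMPLICIT FILTER, WITH A JACOBIAN CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit filter of Bao, Cao and Han approximates a filtering density on a compact region by solving the state equation backward from $N$ grid nodes for $M$ noise samples. We give a short proof of their global convergence theorem, after two corrections which examples show to be needed. First, the prediction formula must in general carry a Jacobian factor, which can be omitted when it is constant. Second, the grid limit need not be uniform when backward solutions leave the region. For a continuous initial density, continuous positive likelihoods, and dynamics whose inverse is $C^1$ with bounded derivative, the corrected filter converges almost surely in $L^1$ to the Bayesian filter on the region, whenever the latter is defined, as $N\to\infty$ and then $M\to\infty$. The grid limit is uniform if the limiting densities up to the current time are continuous.

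**Key words.** Nonlinear filtering, implicit filter, Monte Carlo method, unnormalized density.

## 1. Introduction

A filter computes the probability density function (pdf) of a hidden state conditioned on the observations received so far. For linear Gaussian models this is done exactly by the Kalman filter. For other models one usually needs an approximation, together with a proof that it approaches the Bayesian filter.

For particle filters such proofs are well established. See the survey of Crisan and Doucet [4], and Künsch [7] for $L^1$ convergence of densities. Grid based filters are analyzed in [6]. The implicit filter of Bao, Cao and Han [1] combines the two approaches: it stores the pdf on a grid, and predicts by averaging the previous pdf over sampled backward solutions of the state equation. A meshfree variant is given in [2], where its analysis is left open.

The only convergence proof we know for the implicit filter is that of [1, Theorem 2]. It follows the normalized, nonlinear recursion. It uses four lemmas, a local convergence theorem for doubly indexed sequences, quoted continuity properties of the prediction and update maps, and an induction that carries regularity classes of densities from step to step.

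The aim of this paper is a simpler proof. The theorem cannot be proved literally as printed, because its proof takes two facts for granted. One is that the backward average has the correct mean, which can fail because a Jacobian is missing. The other is that backward solutions stay in the computational region. Our contribution is as follows.

(i) We normalize only once, at the end. The recursion is then linear, and each of the two limits follows from a short induction. Under the two tacit assumptions we recover every conclusion of [1, Theorem 2], with $L^1$ convergence in place of weak convergence. We make no use of the Feller property, or of continuity, boundedness or positivity of the transition density.

(ii) We prove the first tacit assumption when the inverse dynamics are $C^1$ and the Jacobian is included or is constant. We do not need the second for $L^1$ convergence. Without the first the algorithm can converge to the wrong pdf, and without the second the grid limit can fail to be uniform.

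The ingredients are classical. Unnormalized filters go back to Zakai [9] and are used systematically for particle methods by Del Moral [5]. The fourth moment argument is Cantelli's proof of the strong law, applied to particle filters in [4]. Taking limits along moving points is familiar from the theory of monotone schemes [3]. The Jacobian factor is that of the Frobenius–Perron operator [8]. No convergence result from these works, or from [1], is used.

Section 2 sets up the model and the algorithm. Section 3 contains the proof, and Section 4 the two counterexamples.

## 2. The model and the implicit filter algorithm

Let the state $X_t\in\mathbb R^d$ and the observation $Y_t$ satisfy
$$X_t=f_t(X_{t-1},W_{t-1}),\qquad Y_t=g_t(X_t)+V_t,$$
where $X_0$ and all the noise variables are independent. As in [1], each map $f_t(\cdot,w)$ is invertible, and $f_t(z,W_{t-1})$ has a density $k_t(\cdot\,|z)$. We write $h_t(\cdot,w)$ for the inverse map. The observations $y_t$ are fixed, and $\ell_t(x)=p(y_t|x)$ is the likelihood.

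### 2.1. The Bayesian filter

Let $B\subset\mathbb R^d$ be a compact region of positive volume whose boundary has Lebesgue measure zero, for example a finite union of boxes. **Every function on $B$ is extended by zero outside $B$.** For $v\ge0$ put
$$[v]=v\Big/\int_Bv\,dx,$$
which is defined when the integral is positive. Given a pdf $p_0$ on $B$, the Bayesian filter on $B$ is
$$p_t=[\ell_tK_tp_{t-1}],\qquad K_tv(x)=\int_Bk_t(x|z)v(z)\,dz\quad(x\in B).\tag{2.1}$$

### 2.2. The inverse scheme

We include a weight $J_t(x,w)$, so as to treat the original and corrected algorithms together. The algorithm of [1] is the case $J_t\equiv1$. Starting from $\rho_0^{M,N}=p_0$, step $t$ has three parts.

1. Draw independent copies $w_t^1,\dots,w_t^M$ of $W_{t-1}$, independently of the earlier steps. The same samples serve for all $N$. Set
$$A_t^Mv(x)=\frac1M\sum_{j=1}^MJ_t(x,w_t^j)\,v\big(h_t(x,w_t^j)\big),\qquad x\in B.$$

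2. Evaluate $A_t^M\rho_{t-1}^{M,N}$ at nodes $a_1,\dots,a_N\in B$, and interpolate by $T^Nv=\sum_iv(a_i)\psi_i$. The basis functions are continuous and nonnegative on $B$ and sum to one. They satisfy $\psi_i(x)=0$ for $|x-a_i|>\delta_N$, where $\delta_N\to0$. Piecewise linear and multilinear interpolation on meshes of vanishing size have these properties.

3. Update by Bayes' rule:
$$\rho_t^{M,N}=\big[\ell_t\,T^NA_t^M\rho_{t-1}^{M,N}\big].\tag{2.2}$$

Leaving out the interpolation gives the sampled filter
$$\rho_0^M=p_0,\qquad\rho_t^M=\big[\ell_tA_t^M\rho_{t-1}^M\big].\tag{2.3}$$
In the notation of [1], the densities $\rho_t^{M,N}$, $\rho_t^M$ and $p_t$ are the images of $p_{0|0}$ under $\kappa_{1:t}^{M,N}$, $\theta_{1:t}^M$ and $\kappa_{1:t}$.

## 3. Convergence

The following assumptions hold throughout this section.

**(A1)** The functions $p_0$ and $\ell_t$ are continuous on $B$, $\ell_t>0$ on $B$, and the normalizing integrals in (2.1) are positive.

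**(A2)** The functions $h_t$ and $J_t$ are Borel measurable and continuous in $x$, and $J_t$ is nonnegative and bounded.

For $J_t\equiv1$, these are among the conditions used in [1]. For a fixed function $v$, the mean of $A_t^Mv(x)$ is
$$A_tv(x)=\mathbb E\big[J_t(x,W_{t-1})\,v(h_t(x,W_{t-1}))\big],\qquad x\in B.$$

**Definition 1.** The weight is *consistent* if for each $t$ there is $c_t>0$ such that $A_tv=c_tK_tv$ almost everywhere on $B$, for every Borel function $v:B\to[0,1]$.

The derivation (2.8)–(2.11) of [1] takes this identity for granted, with $J_t\equiv1$ and $c_t=1$. The next lemma provides weights for which it is true.

**Lemma 1.** *Suppose that $h_t$ is $C^1$ in $x$ and $J_t=c_t|\det\partial_xh_t|$ with constants $c_t>0$. Then the weight is consistent.*

*Proof.* For a Borel set $D\subset B$, the substitution $z=h_t(x,w)$ gives
$$\int_DJ_t(x,w)\,v(h_t(x,w))\,dx=c_t\int_B\mathbf 1_D(f_t(z,w))\,v(z)\,dz.$$
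Averaging over $w$ yields $\int_DA_tv=c_t\int_DK_tv$, and $D$ is arbitrary. ∎

We now remove the normalization. Multiplying $\ell_t$ or $J_t$ by a positive constant affects neither the filters nor consistency, so we may assume $\ell_t\le1$ and $J_t\le1$. Starting from $u_0^{M,N}=u_0^M=u_0=p_0/\max_Bp_0$, define
$$u_t^{M,N}=\ell_tT^NA_t^Mu_{t-1}^{M,N},\qquad u_t^M=\ell_tA_t^Mu_{t-1}^M,\qquad u_t=\ell_tA_tu_{t-1}.\tag{3.1}$$
The operators here are linear and positive, and do not increase the supremum norm. In particular, all these functions take values in $[0,1]$.

We first refine the grid. Jumps can occur only at points from which a sampled backward path meets $\partial B$. We collect these points in the sets
$$Z_0=\partial B,\qquad Z_t=\partial B\cup\{x\in B:A_t^M\mathbf 1_{Z_{t-1}}(x)>0\}.$$

**Lemma 2.** *Fix $M$. If $x\in\mathbb R^d\setminus Z_t$ and $x_N\to x$, then $u_t^{M,N}(x_N)\to u_t^M(x)$. If the weight is consistent, then almost surely $u_t^{M,N}\to u_t^M$ in $L^1(B)$.*

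*Proof.* We use induction on $t$. The first claim is clear if $t=0$ or $x\notin B$. Otherwise $x$ is interior to $B$, and for each $j$ either $J_t(x,w_t^j)=0$ or $h_t(x,w_t^j)\notin Z_{t-1}$. Use (A2), with boundedness in the first case and the induction hypothesis in the second. This gives
$$A_t^Mu_{t-1}^{M,N}(z_N)\to A_t^Mu_{t-1}^M(x)\qquad\text{whenever }z_N\to x.$$
The interpolated value at $x_N$ lies between the values at two nodes within $\delta_N$ of $x_N$. Both sequences of nodes tend to $x$, so the interpolated value has the same limit. Multiplying by $\ell_t(x_N)$ proves the first claim.

By bounded convergence, it remains to show that $Z_t$ is almost surely a null set. This holds for $Z_0$. If it holds for $Z_{t-1}$, then conditioning on the earlier samples and using consistency gives
$$\mathbb E\int_BA_t^M\mathbf 1_{Z_{t-1}}\,dx=c_t\,\mathbb E\int_BK_t\mathbf 1_{Z_{t-1}}\,dx=0,$$
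so it holds for $Z_t$. ∎

We next increase the sample size. For a random variable $\xi$ write $\|\xi\|_4=(\mathbb E\xi^4)^{1/4}$.

**Lemma 3.** *For every $x$ we have $\|u_t^M(x)-u_t(x)\|_4\le2t/\sqrt M$. Consequently, almost surely $u_t^M\to u_t$ in $L^1(B)$.*

*Proof.* The error $e_t=u_t^M-u_t$ vanishes for $t=0$ and outside $B$. On $B$,
$$|e_t|\le|A_t^Me_{t-1}|+|(A_t^M-A_t)u_{t-1}|.$$
Each $w_t^j$ is independent of $e_{t-1}$. By Minkowski's inequality and conditioning on $w_t^j$, the first term at any $x$ has norm at most $\sup_z\|e_{t-1}(z)\|_4$.

The second term is the modulus of an average of $M$ independent centered variables bounded by $1$. On expanding, its fourth moment is at most $(M+3M(M-1))/M^4\le3/M^2$, so its norm is at most $2/\sqrt M$. The estimate follows by induction. Therefore
$$\mathbb E\sum_{M\ge1}\int_B|u_t^M-u_t|^4\,dx\le16t^4|B|\sum_{M\ge1}M^{-2}<\infty.$$
The integrals thus tend to zero almost surely. Since $B$ has finite volume, convergence in $L^1(B)$ follows. ∎

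It remains to normalize.

**Theorem 1 (Global convergence).** *Assume (A1) and (A2), and fix $t\ge1$.*

*(i) If $\rho_1^M,\dots,\rho_t^M$ are defined and continuous on $B$, then $\rho_t^{M,N}$ is defined for large $N$ and tends to $\rho_t^M$ uniformly on $B$.*

*If the weight is consistent, then the following also hold almost surely.*

*(ii) For every $M$ for which $\rho_t^M$ is defined, $\rho_t^{M,N}$ is defined for large $N$ and tends to $\rho_t^M$ in $L^1(B)$.*

*(iii) The density $\rho_t^M$ is defined for all large $M$ and tends to $p_t$ in $L^1(B)$. Hence, for every bounded Borel function $\varphi$,*
$$\lim_{M\to\infty}\lim_{N\to\infty}\int_B\varphi\,\rho_t^{M,N}\,dx=\int_B\varphi\,p_t\,dx.$$

*Proof.* By linearity, $\rho_t^M$ is defined exactly when $\int_Bu_s^M>0$ for all $s\le t$, and then $\rho_t^M=[u_t^M]$. The same holds for $\rho_t^{M,N}$ and $u_t^{M,N}$. For a consistent weight, induction shows that each $u_s$ is almost everywhere a positive constant multiple of $p_s$.

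At any function of positive integral, the map $v\mapsto[v]$ is defined nearby and continuous, both in $L^1(B)$ and in the supremum norm. Thus Lemmas 2 and 3, applied at the times $s\le t$, give (ii) and (iii).

In case (i), the function $v_s=A_s^Mu_{s-1}^M=u_s^M/\ell_s$ is uniformly continuous on $B$, so $T^Nv_s\to v_s$ uniformly. By (3.1),
$$\|u_s^{M,N}-u_s^M\|_\infty\le\|u_{s-1}^{M,N}-u_{s-1}^M\|_\infty+\|T^Nv_s-v_s\|_\infty.$$
Induction on $s\le t$ and normalization give (i). ∎

**Note 1.** Suppose that $h_t$ is $C^1$ in $x$ with bounded derivative. By Lemma 1, the whole theorem applies to the corrected algorithm, in which $J_t=|\det\partial_xh_t|$. It also applies to the unchanged algorithm of [1] whenever $|\det\partial_xh_t|$ does not depend on $(x,w)$.

**Note 2.** If the backward solutions stay in the region, that is, $h_s(B,w_s^j)\subset B$ for all $j$ and all $s\le t$, then $u_1^M,\dots,u_t^M$ are continuous on $B$ by (3.1). So under the two tacit assumptions of [1], parts (i) and (iii) with $J_t\equiv1$ give all three limits of [1, Theorem 2], for every $M$ for which they have a meaning. Continuity is also necessary for uniform convergence at the times $1,\dots,t$, since each $\rho_s^{M,N}$ is continuous on $B$.

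## 4. Examples

The two examples below show why the statement in [1] has to be corrected. In both we use the original weight $J_t\equiv1$, take $B=[0,1]$, and let $X_0$ be uniform on $B$. The observation is $Y_t=X_t+V_t$, and all noises have the standard normal density $\gamma$. Thus $\ell_1(x)=\gamma(y_1-x)$.

**Example 1 (a wrong limit without the Jacobian).** Let $H(x)=x+\frac12\sin x$ and $f_t(z,w)=H^{-1}(z+w)$. Then
$$h_t(x,w)=H(x)-w,\qquad k_t(x|z)=H'(x)\,\gamma(H(x)-z).$$
The derivative of $h_t$ in $x$ lies in $[\frac12,\frac32]$. The kernel is Feller, and $k_t$ and $\ell_t$ are Lipschitz with values in $(0,1)$. Hence the stated hypotheses of [1, Theorem 2] hold.

The set $Z_1$ is finite. By the first claim of Lemma 2, bounded convergence and Lemma 3, the iterated $L^1$ limit of $\rho_1^{M,N}$ is almost surely $[u_1]$, where
$$u_1(x)=\ell_1(x)\int_0^1\gamma(H(x)-z)\,dz.$$
But (2.1) gives $p_1=[H'u_1]$. Since $u_1>0$ and $H'$ is strictly decreasing on $B$, these are different densities. The unweighted algorithm therefore does not converge to the Bayesian filter, even weakly at the first step.

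**Example 2 (a nonuniform grid limit).** Let $f_t(z,w)=z+w$. The hypotheses of [1] hold again, and now the weight is consistent by Lemma 1. On $B$ we have
$$u_1^M(x)=\frac{\ell_1(x)}M\sum_{j=1}^M\mathbf 1_{[w_1^j,\,w_1^j+1]}(x).$$
The $2M$ endpoints are almost surely distinct. So $\rho_1^M$ has a jump inside $B$ as soon as some $w_1^j$ lies in $(0,1)$, an event whose probability tends to one as $M\to\infty$. On this event the continuous functions $\rho_1^{M,N}$ cannot converge uniformly to $\rho_1^M$. They do converge in $L^1(B)$, by Theorem 1(ii).
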